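# Pathwise approximation of Riemannian stochastic gradient descent at the Komlós–Major–Tusnády rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We couple Riemannian stochastic gradient descent (RSGD) with learning rate $\eta$ to the Riemannian stochastic modified flow (RSMF) so that the two trajectories stay within distance $O(\eta\log(1/\eta))$. This order is optimal. The sample gradients may be discontinuous. For nondegenerate noise the same accuracy persists for $o(\eta^{-2}\log^{-2}(1/\eta))$ iterations without convexity, and the exponent $2$ of $\eta^{-1}$ is optimal. The results apply to shallow ReLU networks with normalized weights, for which we also show that the RSMF has no strong solution. The main tool is an extension of the Komlós–Major–Tusnády theorem, with its logarithmic rate, to martingales.

## 1. Introduction

Consider the minimization of a function $f$ on a complete, connected Riemannian manifold $M$. Let $(\xi_n)$ be i.i.d. samples from a probability space $(\Xi,\vartheta)$, and let $\operatorname{grad}\tilde f(x,\xi)\in T_xM$ be a measurable, unbiased estimator of $\operatorname{grad}f(x)$. Given a retraction, the RSGD scheme is

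$$Z_0=x,\qquad Z_n=\operatorname{retr}_{Z_{n-1}}\bigl(-\eta\operatorname{grad}\tilde f(Z_{n-1},\xi_n)\bigr).\tag{1.1}$$

Write $\bar G=\operatorname{grad}f-\operatorname{grad}\tilde f$ for the noise and $\Sigma$ for its covariance. Gess, Kassing and Rana [GKR24] associate with (1.1) an SDE driven by a cylindrical Wiener process, the RSMF. Its solution $X$ has the generator

$$\mathcal L^\eta g=\langle-\operatorname{grad}f+\eta q,\operatorname{grad}g\rangle+\frac\eta2\,\mathbb E_\vartheta\bigl[\nabla^2g(\bar G,\bar G)\bigr],\tag{1.2}$$

where $q=-\frac12\nabla_{\operatorname{grad}f}\operatorname{grad}f$. They prove that $|\mathbb Eg(Z_n)-\mathbb Eg(X_{n\eta})|\le C\eta^2$ for $g\in C_b^4(M)$ and $n\eta\le T$.

That theorem compares averages at a single time in a fixed interval. Many questions about training concern whole trajectories over longer times, such as when a saddle is left and which basin is entered. The theorem also requires five derivatives of the sample gradient. For ReLU networks, one of the motivating examples in [GKR24], the sample gradient is discontinuous.

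Our first result shows that the RSMF reproduces the trajectory of RSGD up to a logarithmic number of step lengths, without any continuity of the sample gradient.

**Theorem 1.1** (see Theorem 4.1 and Proposition 4.3). *Let $M$ be compact. Assume that $\operatorname{grad}f$ and $\Sigma$ are Lipschitz, $\Sigma$ is positive definite, and $\bar G$ has a uniformly bounded exponential moment. For all $T>0$ and $p\ge1$ there is $C$ such that, for $\eta\le1/2$, the processes can be coupled with*

$$\mathbb P\Bigl(\max_{n\le T/\eta}d(Z_n,X_{n\eta})>C\eta\log\tfrac1\eta\Bigr)\le\eta^p.$$

*If the sample gradients are bounded, no coupling has error $o(\eta\log\frac1\eta)$.*

Near a saddle, errors grow exponentially in time. A suitable coupling nevertheless keeps the same accuracy over polynomially long times.

**Theorem 1.2** (see Theorem 5.1 and Proposition 5.2). *Under the same assumptions there is $C$ such that, for $\eta\le1/2$ and $N\in\mathbb N$, the processes can be coupled with*

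$$\mathbb P\Bigl(\max_{n\le N}d(Z_n,X_{n\eta})>C\eta\log\tfrac1\eta\Bigr)\le C\eta\sqrt N\log\tfrac1\eta.$$

Uniformly over objectives with Lipschitz gradient, no approximation of this kind holds for $N$ of order $\eta^{-2}$.

The full statements are local and hold on every complete manifold. Theorem 4.1 also allows degenerate noise that has a Lipschitz factorization, which includes all finite sums of smooth losses. We do not treat arbitrary degenerate Lipschitz covariances.

Both theorems rest on the following result.

**Theorem 1.3** (see Theorem 3.1). *Let $(S_k)_{k\le n}$, $n\ge2$, be a real martingale with $S_0=0$, increments bounded by $1$ and predictable quadratic variation $(V_k)$. There is a Brownian motion $B$ such that, with a universal constant $C$,*

$$\mathbb P\Bigl(\max_{k\le n}|S_k-B_{V_k}|>C(\log n+y)\Bigr)\le e^{-y}\qquad\text{for all }y\ge0.$$

To prove it, we replace the increments by Gaussian ones, starting with the last. Each replacement is compensated by a change of the Brownian path that follows it. Since two moments agree, this change has size about $1/t$ at time distance $t$. The changes sum to a logarithm. Dependence causes no difficulty, because everything after the current increment has already been made Brownian.

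Section 2 gives the assumptions. Section 3 proves the martingale theorem. Sections 4 and 5 prove Theorems 1.1 and 1.2 and their optimality. Section 6 treats examples.

### 1.1. Overview of the literature

Weak diffusion approximations of SGD go back to Li, Tai and E [LTE19]. Stochastic modified flows were introduced in [GKK23]. Uniform-in-time weak estimates under strong convexity are in [LW22]. Strong approximations of stochastic recursions are studied in [BM99, FDD21, KW26], and [Wal26] discusses the accumulation of their errors over long horizons. The closest precedent for Theorem 1.1 is Kurtz's theorem [Kur78] on density dependent Markov chains. It uses a fixed set of jump directions to reduce the problem to independent Poisson processes.

For smooth losses and fixed $T$, one can freeze the noise along the gradient flow and work with independent sums. For ReLU losses, $\mathbb E_\vartheta|\bar G(x)-\bar G(x')|^2$ is of order $d(x,x')$, and freezing alone costs about $\eta^{3/4}$. Under our assumptions it is not available at all.

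The logarithmic rate for i.i.d. sums is due to Komlós, Major and Tusnády [KMT75], and to Zaitsev [Zai98] in several dimensions. See [Cha12] for another approach. Extensions to dependent variables, such as [BLW14, MR15], use weak dependence or regeneration. For general martingales, the best rate known to us is $n^{1/4}$ up to logarithms [Str67]. It comes from the Skorokhod embedding, for which it is sharp [Kie69]. The Berry–Esseen analogue of Theorem 1.3 is due to Bolthausen [Bol82].

We use several existing ideas. The replacement scheme is Lindeberg's. The coupling of one increment uses Eldan's stochastic localization [Eld13] in the form of [EM22]; it was applied to central limit theorems in [EMZ20]. Correcting a coupling by a Girsanov drift is familiar from [HMS11]. Proposition 4.3 adapts the classical argument based on [ER70]. Theorem 6.2 is motivated by the isotropic flows of Le Jan and Raimond [LR02] and uses the correlated noises of Tsirelson [Tsi04].

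## 2. Setting and Assumptions

Let $\operatorname{retr}:TM\to M$ be $C^2$, with $\operatorname{retr}_x(0)=x$ and $D_0\operatorname{retr}_x=\mathrm{id}$. Let $U\subset M$ be open with compact closure. For compact $M$ one may take $U=M$.

Fix a smooth proper embedding $\iota:M\to\mathbb R^{\bar d}$, and regard points and tangent vectors as Euclidean vectors. On $\bar U$, Riemannian and Euclidean distances are comparable. Let $Q(x)$ be the orthogonal projection onto $(T_xM)^\perp$. By compactness,

$$|\operatorname{retr}_x(v)-x-v|\le C|v|^2,\qquad |Q(x)(x'-x)|\le C|x'-x|^2\tag{2.1}$$

for $x,x'\in\bar U$ and $v\in T_xM$ with $|v|\le1$. Put $\mu=-\operatorname{grad}f$ and $\ell=\log(1/\eta)$.

**Definition 2.1.** Condition **(A)** holds with constants $r\in\mathbb N$ and $L\ge2$ if $\bar G(x,\xi)=\sigma(x)\zeta(x,\xi)$ on $\bar U$, where $\sigma(x):\mathbb R^r\to T_xM$ is linear, $\zeta$ is measurable, and

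1. $\mu$ and $\sigma$ are bounded by $L$ and $L$-Lipschitz on $\bar U$;
2. $\mathbb E_\vartheta\zeta=0$, $\mathbb E_\vartheta[\zeta\zeta^T]=I$ and $\mathbb E_\vartheta e^{|\zeta|/L}\le L$ at every $x\in\bar U$.

Condition **(E)** holds if, in addition, $\sigma\sigma^T\ge L^{-1}(I-Q)$ on $\bar U$.

No regularity of $\zeta$ in $x$ is assumed.

**Lemma 2.2.** *Let $V(x,\xi)\in T_xM$ be a centered measurable random vector field on $\bar U$ with a uniformly bounded exponential moment. Suppose that its covariance $\Sigma_V$ is Lipschitz and positive definite on every $T_xM$. After adding an independent variable to $\xi$, we can write $V=\sigma\zeta$ with $\sigma,\zeta$ as in (A) and (E).*

*Proof.* The matrix $\hat\Sigma=\Sigma_V+Q$ is Lipschitz and uniformly positive definite, so its square root is Lipschitz. With an independent standard Gaussian $\gamma\in\mathbb R^{\bar d}$, take $\sigma=(I-Q)\hat\Sigma^{1/2}$ and $\zeta=\hat\Sigma^{-1/2}(V+Q\gamma)$. ∎

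Thus the assumptions of Theorem 1.1 imply (A) and (E). For non-smooth losses we define the RSMF through its generator. We allow $q$ in (1.2) to be any measurable vector field with $|q|\le L$. After increasing $L$, this covers the choice in [GKR24], which is defined almost everywhere.

**Definition 2.3.** A *solution of the RSMF* from $x\in U$ is a continuous process $X$ with $X_0=x$, stopped at its exit time $\tau$ from $U$, such that $g(X_t)-\int_0^{t\wedge\tau}\mathcal L^\eta g(X_s)\,ds$ is a martingale for every $g\in C^\infty(M)$.

Set $\bar X_t=X_{\eta t}$. Apply the definition to the coordinate functions and their products. Under (A), the martingale representation theorem [IW89, Section II.7] gives an $r$-dimensional Brownian motion $B$, on an extension of the probability space, such that until exit

$$d\bar X=\eta\mu(\bar X)\,dt+\eta^2(q+h)(\bar X)\,dt+\eta\sigma(\bar X)\,dB.\tag{2.2}$$

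Here $h=\frac12\sum_i\nabla^2\iota(\sigma e_i,\sigma e_i)$ is bounded and Lipschitz.

Call $n$ *admissible* if $Z_0,\dots,Z_n\in U$ and $n\eta<\tau$. The error of a coupling is

$$\mathcal D_N=\max\{d(Z_n,X_{n\eta}):n\le N\text{ admissible}\}.$$

In Sections 4 and 5, constants $C_*$ depend only on $M,U,\operatorname{retr},r,L$. Constants $C$ may also depend on $T$ and $p$. Both may change from line to line.

## 3. Strong Approximation of Martingales

**Theorem 3.1.** *Let $K\ge1$ and $n\ge2$. Let $\zeta_1,\dots,\zeta_n$ be $\mathbb R^r$-valued and adapted to $(\mathcal F_k)_{k=0}^n$. Assume that, for $\mathcal F_{k-1}$-measurable $v_k\in[0,1]$,*

$$\mathbb E[\zeta_k|\mathcal F_{k-1}]=0,\qquad\mathbb E[\zeta_k\zeta_k^T|\mathcal F_{k-1}]=v_kI,\qquad\mathbb E\bigl[|\zeta_k|^2e^{|\zeta_k|/K}\big|\mathcal F_{k-1}\bigr]\le Kv_k.$$

*Put $S_k=\sum_{i\le k}\zeta_i$ and $V_k=\sum_{i\le k}v_i$. There is a Brownian motion $B$, independent of $\mathcal F_0$, such that*

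$$\mathbb P\Bigl(\max_{k\le n}|S_k-B_{V_k}|>C(\log n+y)\Bigr)\le e^{-y}\qquad\text{for all }y\ge0,\tag{3.1}$$

*where $C=C(r,K)$. It is measurable with respect to $\mathcal F_n$ and auxiliary variables independent of $\mathcal F_n$.*

In this section all constants depend only on $r$ and $K$.

### 3.1. Replacing one increment

**Lemma 3.2.** *Let $\zeta$ have a law $\nu$ with mean zero, covariance $vI$ for some $v\in[0,1]$, and $\int|z|^2e^{|z|/K}d\nu\le Kv$. Let $\beta$ be an independent Brownian motion and $Y_t=\zeta+\beta_t$. There is a continuous process $Y'$, a jointly measurable function of $\nu$ and $Y$, with the law of $(\beta_{v+t})_{t\ge0}$ and the following property. For constants $c_0\in(0,1)$ and $C$, if $t\ge1/c_0$ and $|Y_s|\le c_0s$ for all $s\ge t$, then*

$$|Y_t-Y'_t|\le Cv\,t\int_t^\infty\Bigl(1+\frac{|Y_s|^2}s\Bigr)\frac{ds}{s^3}.\tag{3.2}$$

*Proof.* By time inversion, $\hat Y_\theta:=\theta Y_{1/\theta}=\theta\zeta+\hat\beta_\theta$, where $\hat\beta$ is a Brownian motion independent of $\zeta$. By Bayes' formula, the conditional mean of $\zeta$ given $(\hat Y_\phi)_{\phi\le\theta}$ is $a(\theta,\hat Y_\theta)$, where

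$$a(\theta,u)=\frac{\int z\,e^{u\cdot z-\theta|z|^2/2}\,\nu(dz)}{\int e^{u\cdot z-\theta|z|^2/2}\,\nu(dz)}.$$

Hence $J_\theta=\hat Y_\theta-\int_0^\theta a(\phi,\hat Y_\phi)\,d\phi$ is a continuous martingale in the filtration of $\hat Y$. Its bracket is $\theta I$, so it is a Brownian motion. For $t>0$ define

$$Y'_t=(v+t)\int_0^{1/t}\frac{dJ_\phi}{1+v\phi}.$$

Since $\int_0^{1/t}(1+v\phi)^{-2}d\phi=(v+t)^{-1}$, this centered Gaussian process has covariance $(v+t\wedge t')I$. It therefore extends continuously to $t=0$ and has the required law.

The product rule gives

$$d\,\frac{\hat Y_\phi}{1+v\phi}=\frac{dJ_\phi}{1+v\phi}+\Bigl(a(\phi,\hat Y_\phi)-\frac{v\hat Y_\phi}{1+v\phi}\Bigr)\frac{d\phi}{1+v\phi}.$$

Integrate over $[0,1/t]$, multiply by $v+t$ and substitute $s=1/\phi$. This yields

$$Y_t-Y'_t=\int_t^\infty\frac{v+t}{v+s}\Bigl(a\Bigl(\frac1s,\frac{Y_s}s\Bigr)-\frac{vY_s}{v+s}\Bigr)\frac{ds}s,\tag{3.3}$$

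which also proves the measurability claim.

For $|u|\le1/(2K)$ we have

$$\bigl|e^{u\cdot z-\theta|z|^2/2}-1-u\cdot z\bigr|\le\tfrac12(\theta+|u|^2)\,|z|^2e^{|z|/(2K)}.$$

Thus the numerator of $a$ is $vu+O(v(\theta+|u|^2))$ and its denominator is $1+O(v(\theta+|u|^2))$. If $c_0$ is small and $\theta,|u|\le c_0$, it follows that

$$\Bigl|a(\theta,u)-\frac{vu}{1+v\theta}\Bigr|\le Cv(\theta+|u|^2).$$

Insert this in (3.3) and use $(v+t)/(v+s)\le2t/s$. ∎

### 3.2. Proof of Theorem 3.1

*Step 1: construction.* By backward induction we construct Brownian motions $\beta^n,\dots,\beta^0$ such that $\beta^k$ is independent of $\mathcal F_k$. Start with an auxiliary Brownian motion $\beta^n$.

Given $\beta^k$, set $Y^k_t=\zeta_k+\beta^k_t$. Conditionally on $\mathcal F_{k-1}$, the variable $\zeta_k$ and the Brownian motion $\beta^k$ are independent. Apply Lemma 3.2 with the conditional law of $\zeta_k$, and call the resulting process $(\beta^{k-1}_{v_k+t})_{t\ge0}$. On $[0,v_k]$, join $0$ to its initial value by a new auxiliary Brownian bridge. The conditional law of $\beta^{k-1}$ given $\mathcal F_{k-1}$ is then Wiener measure. This completes the induction.

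Put $B=\beta^0$, and define

$$H^k_t=S_k+\beta^k_{t-V_k}\quad(t\ge V_k),\qquad D^k_t=Y^k_t-\beta^{k-1}_{v_k+t}.$$

Then $H^0=B$, $H^k_{V_k}=S_k$, and

$$H^k_t-H^{k-1}_t=D^k_{t-V_k},\qquad Y^k_s=H^k_{V_k+s}-S_{k-1}.\tag{3.4}$$

It suffices to bound the almost surely finite variable

$$\Delta=\max_{k\le n}\ \sup_{V_k\le t\le2n}|H^k_t-B_t|.$$

*Step 2: a good event.* Let $\lambda=\log n+y$. For integers $0\le p\le2n$ put

$$\omega_p(s)=\sup\{|B_u-B_p|:u\ge0,\ |u-p|\le2s\}.$$

We claim that, with probability at least $1-e^{-y}$,

$$|S_k-S_j|\le C(\lambda+V_k-V_j)\qquad(j\le k\le n),\tag{3.5}$$

$$\sup_{u\le s}|\beta^k_u|^2\le Cs(\lambda+\log s)\qquad(k\le n,\ s\ge1),\tag{3.6}$$

$$\int_1^n\omega_p(s)^2\,\frac{ds}{s^2}\le C\lambda\qquad(p\le2n).\tag{3.7}$$

For a unit vector $e$, Taylor's formula gives $\mathbb E[\exp(e\cdot\zeta_k/K)|\mathcal F_{k-1}]\le\exp(v_k)$. Hence

$$\mathbb E\exp\bigl(e\cdot(S_k-S_j)/K-(V_k-V_j)\bigr)\le1.$$

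A union bound over $j,k$ and the signed coordinate vectors gives (3.5). The reflection principle and a union bound over $k$ and dyadic $s$ give (3.6).

The square root $\Psi_p$ of the left side of (3.7) is a seminorm of $B$, and $\mathbb E\Psi_p^2\le C\log n$. Hardy's inequality

$$\int_0^\infty\Bigl(\frac1s\int_0^s|g|\Bigr)^2ds\le4\int_0^\infty|g|^2$$

bounds this seminorm by a universal constant on the Cameron–Martin unit ball. Gaussian concentration gives $\mathbb P(\Psi_p>C\sqrt{\log n}+Cz)\le e^{-z^2/2}$. A union bound over $p$ proves (3.7).

We work on this event from now on. By (3.5) and (3.6),

$$|Y^k_s|^2\le Cs(\lambda+\log s)\qquad(s\ge\lambda\vee1).\tag{3.8}$$

Take $t_1=K_1\lambda$, with the constant $K_1\ge1$ so large that $t_1\ge1/c_0$ and $|Y^k_s|\le c_0s$ for $s\ge t_1$. Then (3.2) applies to $D^k_t$ for every $k$ and every $t\ge t_1$.

*Step 3: summing the replacements.* Fix $k$ and $t\in[V_k,2n]$. Let $j\le k$ be the largest index with $V_j\le t-t_1$, or $j=0$ if there is none. By (3.4),

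$$H^k_t-B_t=(H^k_t-H^j_t)+\sum_{i=1}^jD^i_{t-V_i}.$$

If $j<k$, then $t-V_j\le t_1+1$. In that case (3.5) and (3.6) give

$$|H^k_t-H^j_t|\le|S_k-S_j|+|\beta^k_{t-V_k}|+|\beta^j_{t-V_j}|\le C\lambda.$$

Let $\mathcal I(s)=\{1\le i\le j:V_i\ge t-s\}$. Then $\sum_{i\in\mathcal I(s)}v_i\le(s+1)\wedge n$. By (3.2) and Fubini's theorem,

$$\sum_{i=1}^j|D^i_{t-V_i}|\le C\int_{t_1}^\infty\frac{s\wedge n}{s^2}\Bigl(1+\frac1s\max_{i\in\mathcal I(s)}|Y^i_s|^2\Bigr)ds.\tag{3.9}$$

By (3.8), the range $s\ge n$ contributes at most $C\lambda$.

Now let $t_1\le s\le n$ and $i\in\mathcal I(s)$. The times $V_{i-1}$ and $V_i+s$ are at most $2n$ and lie within $2s$ of $p=\lfloor t\rfloor$. The second identity in (3.4) therefore gives $|Y^i_s|\le2\Delta+2\omega_p(s)$. Together with (3.8), this shows

$$|Y^i_s|^2\le C\min(s\lambda,\Delta^2)+C\omega_p(s)^2.$$

We insert this in (3.9), and use (3.7) and

$$\int_\lambda^\infty\min(s\lambda,\Delta^2)\,\frac{ds}{s^2}\le\lambda\Bigl(1+2\log^+\frac\Delta\lambda\Bigr).$$

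Taking the supremum over $k$ and $t$, we obtain

$$\frac\Delta\lambda\le C\Bigl(1+\log^+\frac\Delta\lambda\Bigr).$$

Since $\Delta$ is finite, this forces $\Delta\le C'\lambda$. ∎

## 4. Order 1 Pathwise Approximation

**Theorem 4.1.** *Assume (A), and let $T>0$ and $p\ge1$. There is $C$ such that, for every $\eta\le1/2$ and $x\in U$, each solution of the RSMF can be coupled with RSGD so that*

$$\mathbb P\bigl(\mathcal D_{\lfloor T/\eta\rfloor}>C\eta\ell\bigr)\le\eta^p.$$

*If the gradient flow from $x$ stays in $U$ on $[0,T]$, then for small $\eta$ the exceptional event can be taken to include an exit of either process from $U$ by time $T$.*

Extend $\zeta$ by setting $\zeta(x,\xi)=\zeta(x_0,\xi)$ for $x\notin\bar U$, with a fixed $x_0\in U$. The variables $\zeta_k=\zeta(Z_{k-1},\xi_k)$ satisfy the assumptions of Theorem 3.1 with $v_k=1$ and $K=K(L)$.

The next lemma transfers (3.1) to the trajectories. It includes a control $u$ for use in Section 5.

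**Lemma 4.2.** *Assume (A) and put $m=\lfloor T/\eta\rfloor$. Let $Z$ be an RSGD scheme whose starting point is independent of its samples. Let $B$ be a Brownian motion satisfying (3.1) for $\zeta_1,\dots,\zeta_m$. In some filtration for which $B$ is Brownian, let $\bar X$ solve (2.2) until exit, with $dB$ replaced by $dB+u\,dt$. Here $u$ is known at time zero and $|u|\le1$. Put $\Delta_n=Z_n-\bar X_n$.*

*For small $\eta$, outside an event of probability $\eta^p$, there are $\alpha_k\ge0$ with $\sum_{k<m}\alpha_k\le C_*T$ such that all admissible $n\le m$ satisfy*

$$\Bigl|\Delta_n-\Delta_0+\eta\int_0^n\sigma(\bar X_t)u\,dt\Bigr|\le\sum_{k<n}\alpha_k|\Delta_k|+C\eta\ell\tag{4.1}$$

*and $\sup_{t\le n}|\bar X_t-\bar X_0|\le C_*T$.*

*Proof.* We discard finitely many events, each of probability at most $\eta^{p+1}$. Put $\gamma_k=B_k-B_{k-1}$. By (3.1) and the exponential Markov inequality, we may assume

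$$\max_{k\le m}\bigl(|S_k-B_k|+|\zeta_k|\bigr)\le C\ell,\qquad\eta\sum_{k=1}^m(1+|\zeta_k|+|\gamma_k|)\le C_*T.\tag{4.2}$$

Let $n\le m$ be admissible. By (2.1), for $k<n$,

$$Z_{k+1}=Z_k+\eta\mu(Z_k)+\eta\sigma(Z_k)\zeta_{k+1}+\rho_k,\qquad|\rho_k|\le C\eta^2(1+|\zeta_{k+1}|)^2.$$

So (4.2) gives $\sum_{k<n}|\rho_k|\le C\eta\ell$ and $\sum_{k<n}|Z_{k+1}-Z_k|\le C$.

By the exponential inequality for continuous martingales, we may also assume that, for $t\le m$,

$$|\bar X_t-\bar X_0|\le C_*T,\qquad|\bar X_t-\bar X_{\lfloor t\rfloor}|\le C\eta\sqrt\ell.$$

On this event, the stopped martingale $\eta\int(\sigma(\bar X_t)-\sigma(\bar X_{\lfloor t\rfloor}))\,dB_t$ has bracket at most $C\eta^3\ell$ at time $m$. By the same inequality we may assume that it is bounded by $\eta$ on $[0,m]$. Consequently

$$\bar X_n=\bar X_0+\eta\sum_{k<n}\bigl(\mu(\bar X_k)+\sigma(\bar X_k)\gamma_{k+1}\bigr)+\eta\int_0^n\sigma(\bar X_t)u\,dt+O(\eta\ell).$$

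Up to $O(\eta\ell)$, the vector on the left of (4.1) is therefore

$$\eta\sum_{k<n}\Bigl(\mu(Z_k)-\mu(\bar X_k)+\bigl(\sigma(Z_k)-\sigma(\bar X_k)\bigr)\gamma_{k+1}\Bigr)+\eta\sum_{k<n}\sigma(Z_k)(\zeta_{k+1}-\gamma_{k+1}).$$

The first term is bounded by $\sum_{k<n}\alpha_k|\Delta_k|$ with $\alpha_k=L\eta(1+|\gamma_{k+1}|)$. By summation by parts, the second is bounded by

$$L\eta\max_{k\le m}|S_k-B_k|\Bigl(1+\sum_{k<n}|Z_{k+1}-Z_k|\Bigr)\le C\eta\ell.\qquad∎$$

*Proof of Theorem 4.1.* Since $U$ is bounded, we may assume that $\eta$ is small. Theorem 3.1 gives a joint law of $(Z,(\zeta_k),B)$, and (2.2) gives a joint law of $(\bar X,B)$. Glue them along $B$. Lemma 4.2 with $u=0$ and $\Delta_0=0$, followed by the discrete Gronwall inequality, gives $|\Delta_n|\le Ce^{C_*T}\eta\ell$ for all admissible $n\le m$.

For the last assertion, let $z$ be the gradient flow and apply the above with $p+1$. Outside a further event of probability $\eta^{p+1}$, the exponential martingale inequality and Gronwall's inequality give $|X_t-z_t|\le C\sqrt{\eta\ell}$ for $t\le T\wedge\tau$. Hence $\tau>T$ for small $\eta$. If $n<m$ is admissible, then $|Z_n-z_{n\eta}|\le C\sqrt{\eta\ell}$, and the next step has length at most $C\eta\ell$ by (4.2). So $n+1$ is admissible, and induction finishes the proof. ∎

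The logarithm is necessary for every scheme with bounded, nonzero noise.

**Proposition 4.3.** *Assume (A), that $\operatorname{grad}\tilde f$ is bounded on $\bar U\times\Xi$, and that $\Sigma(x)\ne0$. There is $c>0$ such that, for every $T>0$ and any choice of couplings, $\mathbb P(\mathcal D_{\lfloor T/\eta\rfloor}\ge c\eta\ell)\to1$ as $\eta\to0$.*

*Proof.* Steps of RSGD from $U$ have length at most $C_1\eta$. Let $n_0=\lfloor\eta^{-1/4}\rfloor$. From (2.2) we get $\mathbb E\sup_{t\le n_0}|\bar X_t-x|^2\le C\eta^2n_0^2$. So, with probability tending to one, $n_0$ is admissible and, by the Lipschitz bounds and Doob's inequality,

$$\sup_{t\le n_0}|\bar X_t-x-\eta t\mu(x)-\eta\sigma(x)B_t|\le\eta/2.$$

Split $[0,n_0]$ into intervals of length $k=\lceil\delta\ell\rceil$. On each, the increment of $\sigma(x)B$ exceeds $(C_1+L+3)k$ in norm with probability at least $e^{-C_2k}$. These events are independent. For $\delta=1/(8C_2)$, at least one occurs with probability tending to one.

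On that interval $\bar X$ moves by at least $(C_1+2)\eta k$, whereas $Z$ moves by at most $C_1\eta k$. At one of the endpoints, their Euclidean distance is at least $\eta k$. ∎

## 5. Long Time Horizons

**Theorem 5.1.** *Assume (A) and (E). There is $C$, depending only on $M,U,\operatorname{retr},r,L$, such that for all $\eta\le1/2$, $x\in U$ and $N\in\mathbb N$, each solution of the RSMF can be coupled with RSGD so that*

$$\mathbb P(\mathcal D_N>C\eta\ell)\le C\eta\ell\sqrt N.$$

*Proof.* We may assume that $\eta$ is small and $N\le\eta^{-2}$. By (E), the matrix $\sigma^+=\sigma^T(\sigma\sigma^T+Q)^{-1}$ is bounded and satisfies $\sigma\sigma^+=I-Q$.

*Step 1: the cost of a control.* Extend $\mu,h,\sigma$ to bounded Lipschitz maps on $\mathbb R^{\bar d}$. Let $\Phi(B)$ be the strong solution of (2.2) with $q=0$, started at $x$ and stopped on hitting $\bar U\setminus U$.

For a bounded adapted control $u$, Girsanov's theorem shows that $\Phi(B+\int u\,dt)$ solves the equation driven by $dB+u\,dt$. Its law on $[0,N]$ is equivalent to that of $\Phi(B)$, with relative entropy at most $\frac12N\|u\|_\infty^2$. By Pinsker's inequality, the total variation distance between these laws is at most

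$$\tfrac12\sqrt N\,\|u\|_\infty.\tag{5.1}$$

The given solution of the RSMF has this form, with $u=\eta\sigma^+q$ until exit. By equivalence of the laws, all these controlled processes take values in $\bar U$.

It now suffices to construct a process with $q=0$ and a control $|u|\le C\eta\ell$ that stays within $C\eta\ell$ of RSGD at admissible times, outside an event of probability $C\eta$. Indeed, by (5.1) it can then be coupled to agree with the given solution on $[0,N]$ outside an event of probability $C\eta\ell\sqrt N$.

*Step 2: construction.* Let $T\le1$ be a small constant and $m=\lfloor T/\eta\rfloor$. We apply Theorem 3.1 to successive blocks of $m$ steps, with new auxiliary variables each time.

Let $\mathcal G_i$ be generated by $\xi_1,\dots,\xi_{im}$ and the auxiliary variables of the first $i$ blocks. Taking $\mathcal F_0=\mathcal G_i$, we obtain for the next block a Brownian motion $B^{(i)}$ that is independent of $\mathcal G_i$ and $\mathcal G_{i+1}$-measurable. The concatenation $B$ of the paths $B^{(i)}|_{[0,m]}$ is therefore Brownian for the filtration

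$$\mathcal H_t=\mathcal G_i\vee\sigma\bigl(B^{(i)}_s:s\le t-im\bigr),\qquad im\le t<(i+1)m.$$

Note that $Z_{im}$ is $\mathcal H_{im}$-measurable.

Define the controlled process $\bar X$ block by block, and put $\Delta_n=Z_n-\bar X_n$. If $im$ is admissible and $|\Delta_{im}|\le\Lambda\eta\ell$, use on the next block the control

$$u=\frac{\sigma^+(\bar X_{im})\Delta_{im}}{\eta m}.$$

Otherwise use $u=0$. The constant $\Lambda$ is chosen below. The control is adapted, and $|u|\le C_*\Lambda\eta\ell/T\le1$ for small $\eta$.

*Step 3: contraction.* Apply Lemma 4.2 with $p=3$ to every block. All its conclusions hold outside an event of probability $N\eta^3\le\eta$.

Suppose that $im$ is admissible and $|\Delta_{im}|\le\Lambda\eta\ell$. By (4.1) and Gronwall's inequality, admissible times $n$ in this block satisfy

$$|\Delta_n|\le C_*|\Delta_{im}|+C\eta\ell.\tag{5.2}$$

Suppose that $(i+1)m$ is admissible too. Since $\bar X$ moves by at most $C_*T$ during the block, (2.1) gives

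$$\Bigl|\Delta_{im}-\eta\int_{im}^{(i+1)m}\sigma(\bar X_t)u\,dt\Bigr|\le|Q(\bar X_{im})\Delta_{im}|+C_*T|\Delta_{im}|\le C_*(T+|\Delta_{im}|)|\Delta_{im}|.$$

Inserting this and (5.2) into (4.1), we find

$$|\Delta_{(i+1)m}|\le C_*(T+|\Delta_{im}|)|\Delta_{im}|+C_3\eta\ell,$$

where $C_3$ does not depend on $\Lambda$.

Choose $T$ with $C_*T\le1/4$, and then $\Lambda=2C_3$. Take $\eta$ so small that $C_*\Lambda\eta\ell\le1/4$. Then $|\Delta_{(i+1)m}|\le\Lambda\eta\ell$. Since $\Delta_0=0$, induction and (5.2) prove the required bound. ∎

The constant in Theorem 5.1 depends on $f$ only through $L$. Within this class the horizon cannot reach $\eta^{-2}$, even with the exponential map and the drift correction of [GKR24]. The mechanism is the ratchet effect known from statistical physics: skewed noise in a periodic potential produces a drift.

**Proposition 5.2.** *Let $M=\mathbb R$, $\operatorname{retr}_x(v)=x+v$ and $f(x)=\eta\sin(x/\sqrt\eta)$. Let $\operatorname{grad}\tilde f=f'-\xi$, where $\xi$ is bounded, centered, of variance one, and $\kappa=\mathbb E\xi^3>0$. Take $q=-\frac12f''f'$ and start at $0$. Then (A) and (E) hold uniformly in $\eta\le1/2$. There are $\Lambda$ and a bounded interval $U$ such that, for small $\eta$, every coupling satisfies*

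$$\mathbb P\bigl(\mathcal D_{\lfloor\Lambda\eta^{-2}\rfloor}\ge1\bigr)\ge\tfrac12.$$

*Proof.* The first claim follows from $|f'|,|f''|\le1$ and $\sigma=1$. With $F=\sin$, the rescaled scheme $y_n=Z_n/\sqrt\eta$ satisfies

$$y_{n+1}=y_n-\eta F'(y_n)+\sqrt\eta\,\xi_{n+1}.$$

Let $\mathcal A=\frac12\partial^2-F'\partial$ and $\phi(y)=\int_0^ye^{2F}$, so that $\mathcal A\phi=0$. The invariant probability measure $\pi$ of $\mathcal A$ on the circle is proportional to $e^{-2F}$. Since $\phi'''e^{-2F}=4(F')^2+2F''$, we have $v:=\frac\kappa6\int\phi'''d\pi>0$.

Choose a smooth periodic $\psi$ with $\mathcal A\psi=v-\frac\kappa6\phi'''$, and put $\chi=\sqrt\eta\,\phi+\eta\psi$. Taylor's formula gives

$$\mathbb E[\chi(y_{n+1})-\chi(y_n)\mid y_n]=\eta^2v+O(\eta^{5/2}),$$

and the increments of $\chi(y_n)$ are $O(\eta)$. For the unstopped diffusion, $\sqrt\eta\,\phi(X_t/\sqrt\eta)$ has drift $O(\eta^{3/2})$ and bracket at most $C\eta t$.

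Finally, $\sqrt\eta\,\phi(x/\sqrt\eta)=\bar ax+O(\sqrt\eta)$, where $\bar a$ is the mean of $e^{2F}$. By Doob's inequality, for small $\eta$ and with probability at least $1/2$,

$$\max_{n\le\Lambda\eta^{-2}}|Z_n-n\eta^2v/\bar a|\le C\sqrt\Lambda,\qquad\sup_{t\le\Lambda/\eta}|X_t|\le C\sqrt\Lambda,$$

with $C$ independent of $\Lambda$. Take $\Lambda$ large and $U=(-\Lambda^2,\Lambda^2)$. ∎

## 6. Examples

### 6.1. Finite data sets and principal component analysis

Suppose that $\mu$ and $x\mapsto\bar G(x,\cdot)\in L^2(\vartheta)$ are Lipschitz. Suppose also that all coordinates of $\bar G(x,\cdot)$ lie in a fixed finite-dimensional space of centered functions with exponential moments. Taking for $\zeta$ an orthonormal basis of this space gives (A), however degenerate $\Sigma$ may be.

This covers finite data sets with $C^{1,1}$ losses, and principal component analysis on the Stiefel manifold with sub-Gaussian data. The same $\zeta$ works on $M^k$, so Theorem 4.1 also applies to every $k$-point motion. In these examples the $\zeta_k$ are i.i.d., and [Zai98] could replace Theorem 3.1. This is not so in the next example.

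### 6.2. ReLU networks with normalized weights

As in [GKR24, Section 6.2], consider

$$\mathfrak N^x(y)=b_0+\sum_{j=1}^{d_1}a_j(w_j\cdot y+b_j)_+,\qquad x=(w,b,a,b_0)\in M=(\mathbb S^{d_0-1})^{d_1}\times\mathbb R^{2d_1+1},$$

with $d_0\ge2$ and the standard embedding of $M$.

The input $y$ is standard Gaussian and the label is $\varphi(y)+\varepsilon$. Here $\varphi$ is measurable with at most linear growth, and $\varepsilon$ is independent, centered and sub-Gaussian with variance $s^2>0$. For $\xi=(y,\varepsilon)$ let

$$\tilde f(x,\xi)=\tfrac12\bigl(\mathfrak N^x(y)-\varphi(y)-\varepsilon\bigr)^2.$$

Let $M_0$ be the open set on which the hyperplanes $\{w_j\cdot y+b_j=0\}$ are pairwise distinct.

**Theorem 6.1.** *Condition (A) holds whenever $\bar U\subset M_0$. Condition (E) holds if, in addition, no $a_j$ vanishes on $\bar U$. For almost every $x\in M$ the gradient flow stays in $M_0$ for all positive times. Thus both assertions of Theorem 4.1 apply to almost every initialization and every $T$, on a neighborhood $U$ of the gradient flow trajectory.*

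*Proof.* Let $P_w$ be the projection onto $w^\perp$. Let $J(x,y)\in T_xM$ have the components

$$\mathbf 1_{\{w_j\cdot y+b_j>0\}}(P_{w_j}y,1),\qquad(w_j\cdot y+b_j)_+,\qquad1$$

in the directions $(w_j,b_j)$, $a_j$ and $b_0$, respectively. Put $V=(\mathfrak N^x-\varphi-\varepsilon)J$. Then $\operatorname{grad}\tilde f=A(x)V$, where $A(x)$ multiplies the $(w_j,b_j)$-component by $a_j$.

On compact sets, $|V|\le CR$ with $R=(1+|y|+|\varepsilon|)^2$, and $R$ has an exponential moment. For $\delta=|x-x'|\le1/2$,

$$|V(x,\xi)-V(x',\xi)|\le CR\Bigl(\delta+\sum_j\mathbf 1_{\{|w_j\cdot y+b_j|\le\delta(1+|y|)\}}\Bigr).$$

Given $P_{w_j}y$, the $j$-th event confines $w_j\cdot y$ to an interval of length $C\delta(1+|P_{w_j}y|)$. Hence $\mathbb E_\vartheta[R\,|V(x)-V(x')|]\le C\delta$. So the mean and covariance of $V$ are locally Lipschitz on $M$.

Conditioning on $y$ gives $\operatorname{Cov}V\ge s^2\mathbb E[JJ^T]$. Let $x\in M_0$, and suppose that a tangent vector $\dot x$ satisfies, for almost every $y$,

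$$0=J\cdot\dot x=\dot b_0+\sum_j\mathbf 1_{\{w_j\cdot y+b_j>0\}}\bigl[\dot a_j(w_j\cdot y+b_j)+\dot w_j\cdot y+\dot b_j\bigr].$$

Crossing the $j$-th hyperplane away from the others shows that the $j$-th bracket vanishes identically. Since $\dot w_j\perp w_j$, it follows that $\dot x=0$. Lemma 2.2 therefore applies to $\mathbb E_\vartheta V-V$. Multiplying its factor by $A(x)$ proves (A), and also (E) when $A$ is invertible.

The gradient flow exists for all positive times because $\int_0^T|\dot z|^2dt\le f(x)$. The set $M\setminus M_0$ is a finite union of submanifolds of codimension $d_0\ge2$. The points that reach it form the image of a subset of $\mathbb R\times(M\setminus M_0)$ under the locally Lipschitz backward flow. This image has measure zero. ∎

One might try to prove such a result by coupling the data to the cylindrical Wiener process $W$ on $L^2(\vartheta)$ and then solving the RSMF. In Itô form, that equation reads

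$$dX_t=\mu^\eta(X_t)\,dt+\sqrt\eta\int_\Xi\bar G(X_t,\xi)\,W(d\xi,dt),\qquad\mu^\eta=\mu+\eta(q+h).\tag{6.1}$$

For ReLU networks, however, $W$ does not determine the solution.

**Theorem 6.2.** *Let $\eta>0$ and let $x\in M$ have $a_1\ne0$. There is no neighborhood $U$ of $x$ in which (6.1), started at $x$ and stopped on exit, has a solution adapted to the augmented filtration of $W$.*

*Proof.* We may shrink $U$. Write $\theta=(w_1,b_1)$, and let $j(x,y)$ be the $\theta$-component of $A(x)J(x,y)$. We claim that, for all $x,x'\in U$ and every orthogonal projection $\Pi$ of $\mathbb R^{d_0+1}$ onto a hyperplane,

$$\mathbb E|\Pi j(x,y)|^2\ge c,\qquad\mathbb E\bigl|\Pi\bigl(j(x,y)-j(x',y)\bigr)\bigr|^2\ge c|\theta-\theta'|.\tag{6.2}$$

Write $y=z+(t-b_1)w_1$ with $z\perp w_1$. Let $\mathcal B$ be any ball of radius $1/4$ inside the unit ball of $w_1^\perp$. Since $d_0\ge2$, the vectors $(z,1)$ with $z\in\mathcal B$ do not lie in a one-dimensional subspace. By compactness,

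$$\int_{\mathcal B}|\Pi(z,1)|^2dz\ge c\tag{6.3}$$

uniformly in $w_1$, $\mathcal B$ and $\Pi$. Integrating over $0<t<1$ gives the first bound in (6.2).

The two preactivations are $t$ and $(w_1\cdot w_1')t+\alpha\cdot z+\alpha_0$, where $\alpha=P_{w_1}w_1'$ and $\alpha_0=b_1'-b_1w_1\cdot w_1'$. For small $U$, the sum $|\alpha|+|\alpha_0|$ is comparable to $|\theta-\theta'|$. Choose $\mathcal B$ on which $|\alpha\cdot z+\alpha_0|\ge|\alpha|/4+|\alpha_0|$.

For $z\in\mathcal B$, exactly one preactivation is positive on an interval of values of $t$, adjacent to $0$, of length $c|\theta-\theta'|$. There,

$$j(x,y)-j(x',y)=\pm a_1(z,1)+O(|x-x'|),$$

and the Gaussian density is bounded below. For small $U$, (6.3) gives the second bound in (6.2).

Suppose now that $X=F(W)$ is a strong solution. For $0<\delta\le1/2$ and an independent copy $W'$, set

$$W^\delta=(1-\delta)W+\sqrt{1-(1-\delta)^2}\,W',\qquad X^\delta=F(W^\delta).$$

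Let $\varrho$ be the minimum of $1$ and the two exit times. Before $\varrho$, the bracket of $X-X^\delta$ has density

$$\eta(1-\delta)\operatorname{Cov}_\vartheta\bigl(\bar G(X)-\bar G(X^\delta)\bigr)+\eta\delta\bigl(\Sigma(X)+\Sigma(X^\delta)\bigr).$$

Let $\Theta$ be the $\theta$-component of $X-X^\delta$ and $\Gamma$ its bracket density. Keeping only the contribution of the label noise and using (6.2), we get $\operatorname{tr}(\Pi\Gamma)\ge c\eta(|\Theta|+\delta)$ for every $\Pi$.

The function $\phi(\Theta)=(\delta^2+|\Theta|^2)^{1/2}$ is $1$-Lipschitz. Its Hessian is at least $\Pi/\phi$, where $\Pi$ projects onto a hyperplane orthogonal to $\Theta$. Itô's formula gives

$$\mathbb E\phi(\Theta_\varrho)\ge c\eta\,\mathbb E\varrho-\mathbb E\int_0^\varrho|\mu^\eta(X_t)-\mu^\eta(X_t^\delta)|\,dt.\tag{6.4}$$

Every measurable function $\Psi$ of $W$ with values in a separable Banach space satisfies $\Psi(W^\delta)\to\Psi(W)$ in probability as $\delta\to0$. This follows by approximation with continuous functions of finitely many Gaussian coordinates, since $W^\delta$ and $W$ have the same law.

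Apply this to the path of $X$ on $[0,1]$, to its drift in $L^1([0,1])$, and to $1\wedge\tau$. By bounded convergence, the left side and the last term of (6.4) tend to zero, while $\mathbb E\varrho\to\mathbb E[1\wedge\tau]>0$. This is a contradiction. ∎
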